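# Mixed-Noise Learning from a Single Observation: A Sharp Threshold for the EM Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Bayesian inverse problems whose noise has variance $a^2+b^2F(x)^2$ with unknown $a,b$, and the Expectation-Maximization (EM) algorithm that alternates between posterior sampling and noise updates. We prove that it learns $(a,b)$ from one observation in $\mathbb R^n$. The prior and the bounded forward operator are arbitrary, provided that the clean signals have nondegenerate contrast and metric entropy $k\ll n$. The final error is the minimax rate $n^{-1/2}+k/n$ plus the per-pixel error of the sampler. We compute the worst-case contraction factor exactly. It is below one for all signal amplitudes if and only if $b\le1/\sqrt2$, and once it exceeds one, priors with two atoms trap the algorithm. On an explicit parameter region reaching up to $b=1/2$, EM converges from every starting point. Finally, a small change of the M-step removes the threshold and gives quadratic convergence.

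## 1 Introduction

Let an unknown $X\in\mathbb R^d$ with known prior be observed through

$$Y=F(X)+\eta,\qquad \eta\,|\,X\sim\mathcal N\big(0,\ a^2I_n+b^2\operatorname{diag}(F(X)^2)\big).$$

The forward operator $F\colon\mathbb R^d\to\mathbb R^n$ is known, but the noise levels $a,b$ are not. Hagemann et al. [2] proposed to learn them together with the posterior by the EM algorithm [3]. Hagemann, Gruhlke, Stankewitz, Schillings and Steidl [1] realized the E-step by flow matching and observed convergence on imaging problems, even from a single image.

The analysis in [1] concerns infinitely many observations and follows the first-order stability approach of [4]. It uses Wasserstein stability of the posterior [5], with a constant of size $e^{C\|y\|^2}$. This constant destroys the required integrability, and convergence is left open there.

We analyze the iteration for one observation, with constants that do not depend on the dimension, the prior or the forward operator. More precisely, we

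- determine the *exact worst-case contraction factor*. For signals bounded by $R$ and true noise levels $a_*,b_*$, it is

$$\rho_*=\frac{4b_*^4R^2}{a_*^2+b_*^2R^2+2b_*^4R^2},\tag{1}$$

  and $\rho_*<1$ holds for all $R$ if and only if $b_*\le1/\sqrt2$;
- prove *linear convergence to the minimax accuracy* for $\rho_*<1$, from any start with purely additive noise, and *global convergence* on the region $b\le\frac12\min\{1,a/a_*\}$;
- show that for $\rho_*>1$, *every* wrong start with $b>0$ fails for some prior with two atoms;
- give a *corrected M-step* that converges quadratically for every $b_*$.

### Notation

We write $\|\cdot\|$ for the Euclidean and the operator norm, $\|x\|_H^2=x^{\mathrm T}Hx$, and $q(h)=\int h\,\mathrm dq$. The Kullback–Leibler divergence is $\mathrm{KL}$ and the Wasserstein-1 distance is $\mathcal W_1$. For probability measures $p,q$ and bounded $h$, we use the Donsker–Varadhan inequality [12]

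$$q(h)\le \mathrm{KL}(q\|p)+\log p(e^h).\tag{2}$$

Gradients are taken in the noise parameter. Constants $c,C>0$ may change from line to line. They depend only on the quantities $\Theta,\theta^*,R,\nu$ of Section 2, and on $\rho$ or $\zeta$ where these occur.

### Context

For a fixed model, the asymptotic rate of EM is the fraction of missing information [3], but this gives no basin of attraction of controlled size. The nonasymptotic linear rates in [6, 7] assume a bound on that fraction throughout a region, or an extended log-Sobolev inequality. We need neither, and the posterior may be multimodal.

For purely additive noise and priors of small covering number, Kadkhodaie, Pooladian, Chewi and Simoncelli [8] showed that one observation determines the noise level up to $n^{-1/2}+k/n$. Shen [9] proved that this rate is minimax and is attained by the global likelihood maximizer, up to logarithms. These works treat neither signal-dependent noise nor the EM iteration, and the threshold does not occur for $b_*=0$.

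Our proofs borrow several known ideas: Neyman's orthogonal scores [10], changes of measure as in PAC-Bayesian analysis [11], and the fact that a posterior draw and the true signal are exchangeable. The lower bound hides a change of the noise inside the signal as in [9], using moment matching as in [15].

### Outline

Section 2 fixes the model and the algorithm. Section 3 states the results and derives the convergence statements from four assumptions on the observation. Section 4 shows that these assumptions hold with high probability. Section 5 constructs the examples that prove sharpness.

## 2 Background

Let $\Theta\subset(0,\infty)\times[0,\infty)$ be compact and convex, with elements $\theta=(a^2,b^2)$ and true parameter $\theta^*=(a_*^2,b_*^2)\in\Theta$. Put

$$m(u)=(1,u^2)^{\mathrm T},\qquad \sigma_\theta(u)=\langle\theta,m(u)\rangle=a^2+b^2u^2,\qquad \sigma_*=\sigma_{\theta^*}.$$

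The prior and the forward operator enter only through the law $\mu$ of the clean signal $U=F(X)$. We observe

$$Y_i=U_i+\sqrt{\sigma_*(U_i)}\,Z_i,\qquad i=1,\dots,n,$$

with $Z\sim\mathcal N(0,I_n)$ independent of $U$.

Fix $R>0$ and $0<\nu\le R^4/5$. For $k\ge1$, let $\mathcal P(n,k)$ be the set of laws $\mu$ with the following properties.

- **Boundedness:** $\operatorname{supp}\mu\subset\mathcal K:=[-R,R]^n$.
- **Contrast:** $\frac1n\sum_iu_i^4-\big(\frac1n\sum_iu_i^2\big)^2\ge\nu$ for all $u\in\operatorname{supp}\mu$.
- **Entropy:** $\operatorname{supp}\mu$ is covered by at most $e^k$ Euclidean balls of radius $\sqrt k$.

If $X$ lies in the unit ball of $\mathbb R^d$ and the components of $F$ are uniformly Lipschitz, the entropy condition holds with $k=O(d\log n)$. If $F(x)$ consists of point values of a function in a fixed ball of $C^s([0,1]^2)$, it holds with $k=O(n^{1/(1+s)})$ for every prior.

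The complete-data Fisher information per pixel is

$$\mathcal I(v)=\frac1n\sum_{i=1}^n\frac{m(v_i)m(v_i)^{\mathrm T}}{2\sigma_*(v_i)^2},\qquad H:=\mathcal I(U).$$

The contrast is the determinant of $\frac1n\sum_im(u_i)m(u_i)^{\mathrm T}$. Hence the eigenvalues of this matrix and of $H$ lie in $[c,C]$.

### 2.1 EM Algorithm

The log-likelihood of a signal $v\in\mathcal K$ and the posterior at parameter $\theta$ are

$$\ell_\theta(v)=-\frac12\sum_{i=1}^n\Big(\frac{(Y_i-v_i)^2}{\sigma_\theta(v_i)}+\log\big(2\pi\sigma_\theta(v_i)\big)\Big),\qquad \mu_\theta(\mathrm dv)\propto e^{\ell_\theta(v)}\mu(\mathrm dv).$$

We abbreviate $\mu_*=\mu_{\theta^*}$. For a probability measure $q$ on $\mathcal K$, let $M(q)$ be any maximizer of $\theta\mapsto q(\ell_\theta)$ over $\Theta$. Exact EM is the iteration $\theta^{(j+1)}=M(\mu_{\theta^{(j)}})$.

### 2.2 Flow Matching

In [1], the posterior is approximated by a conditional flow [13]. Applying $F$ to its output, and clipping if necessary, gives a law $q$ on $\mathcal K$. We call $q$ *$\varepsilon$-accurate at $\theta$* if

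$$\mathcal W_1(q,\mu_\theta)\le\varepsilon\sqrt n,$$

so that $\varepsilon$ is an error per pixel. We study the iteration

$$\text{E-step: choose $q^{(j)}$ $\varepsilon$-accurate at $\theta^{(j)}$},\qquad\text{M-step: }\theta^{(j+1)}=M(q^{(j)}).\tag{3}$$

Exact EM is the case $\varepsilon=0$. For Lipschitz $F$ and Lipschitz velocity fields, $\varepsilon$ is controlled by the velocity error at the observed $Y$, see [14]. We treat $\varepsilon$ as given. We do not claim that it is controlled by the training loss, which averages over simulated observations.

## 3 Convergence Analysis of the Sample EM Operator

Throughout, let $\mu\in\mathcal P(n,k)$, $1\le t\le\sqrt n$ and

$$\delta:=\sqrt{t/n}+k/n.$$

Theorems 1, 2 and 4 hold on one common event of probability at least $1-Ce^{-t}$ with respect to $(U,Y)$.

**Theorem 1 (Contraction).** *For all $\theta\in\Theta$ and all $q$ that are $\varepsilon$-accurate at $\theta$,*

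$$\|M(q)-\theta^*\|_H\le\rho_*\|\theta-\theta^*\|_H+C\big(\|\theta-\theta^*\|^2+\delta+\varepsilon\big).$$

**Theorem 2 (Convergence).** *Let $\rho_*<\rho<1$ and $\theta^{(0)}=(a_0^2,b_0^2)\in\Theta$. Assume one of the following:*

- *(i) $\|\theta^{(0)}-\theta^*\|\le c$;*
- *(ii) $b_0\le c$, with $a_0$ arbitrary;*
- *(iii) $\theta^{(0)}$ is arbitrary, and $b\le\frac12\min\{1,a/a_*\}$ for all $(a^2,b^2)\in\Theta$.*

*Then the iterates (3) satisfy*

$$\|\theta^{(j)}-\theta^*\|\le C(\rho^j+\delta+\varepsilon)\qquad\text{for all }j\ge0.$$

Under (iii) we automatically have $\rho_*\le2/3$. The true values $(a_*,b_*)=(0.1,0.3)$ and the start $(a_0,b_0)=(0.5,0.5)$ of the MNIST experiment in [1] both lie in the region (iii). With $R=1$ they give $\rho_*\approx0.28$.

**Theorem 3 (Sharpness).** *Let $\theta^*$ be an interior point of $\Theta$, and let $n\to\infty$ through even numbers.*

- *(a) For every $\rho<\rho_*$ there are points $\theta\ne\theta^*$, arbitrarily close to $\theta^*$, and laws in $\mathcal P(n,1)$ with two atoms, such that $M(\mu_\theta)-\theta^*\to\lambda(\theta-\theta^*)$ in probability for some $\lambda>\rho$.*
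- *(b) Let $\rho_*>1$. For every $\theta^{(0)}\in\Theta\setminus\{\theta^*\}$ with $b_0>0$ there are $\theta^\dagger\ne\theta^*$ and laws in $\mathcal P(n,1)$ with two atoms, such that exact EM satisfies $\sup_{j\ge1}\|\theta^{(j)}-\theta^\dagger\|\to0$ in probability.*
- *(c) Let $0<\zeta<1$ and $1\le k\le n^{1-\zeta}$. For large $n$ there are $\mu\in\mathcal P(n,k)$ and $\theta'\in\Theta$, with $\theta'\to\theta^*$, such that the following holds. Under $\theta^*$ or under $\theta'$, any estimator, even one that knows $\mu$, has error at least $c(n^{-1/2}+k/n)$ with probability at least $1/8$.*

The failure in (b) is caused by the M-step and can be repaired. Let $\widetilde M(q)$ be the Euclidean projection onto $\Theta$ of the solution $(a^2,b^2)$ of the linear $2\times2$ system

$$\int\sum_{i=1}^nm(v_i)\Big[(Y_i-v_i)^2-a^2-b^2\,v_i(2Y_i-v_i)\Big]\,q(\mathrm dv)=0.\tag{4}$$

If the system is singular, take any point of $\Theta$.

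**Theorem 4 (Corrected M-step).** *For any value of $\rho_*$, all $\theta\in\Theta$ and all $q$ that are $\varepsilon$-accurate at $\theta$,*

$$\|\widetilde M(q)-\theta^*\|\le C\big(\|\theta-\theta^*\|^2+\delta+\varepsilon\big).$$

*Under (i) or (ii), the iteration (3) with $\widetilde M$ in place of $M$ satisfies $\|\theta^{(j)}-\theta^*\|\le C(2^{-2^j}+\delta+\varepsilon)$.*

Since $\Theta$ is bounded, Theorems 1, 2 and 4 are trivial unless $\delta+\varepsilon$ is below a small constant. We assume this in Sections 3 and 4. Note that $k+t\le n\delta$ and $1/n\le t/n\le\delta^2$.

### 3.1 Sufficient Assumptions

We first split the score $S(v):=\nabla\ell_{\theta^*}(v)$. Let

$$L(u)=\frac{\mathrm d}{\mathrm du}\sqrt{\sigma_*(u)}=\frac{b_*^2u}{\sqrt{\sigma_*(u)}},\qquad \varrho(u)=\frac{4L(u)^2}{1+2L(u)^2}.$$

Then $\max_{|u|\le R}\varrho(u)=\varrho(R)=\rho_*$. With $z_i=(Y_i-v_i)/\sqrt{\sigma_*(v_i)}$ and $L_i=L(v_i)$, we have

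$$S(v)=\sum_i\frac{m(v_i)}{2\sigma_*(v_i)}(z_i^2-1)=S^\parallel(v)+S^\perp(v),$$

where

$$S^\parallel(v)=\sum_i\frac{m(v_i)}{2\sigma_*(v_i)}\frac{2L_i}{1+2L_i^2}\big(z_i+L_i(z_i^2-1)\big),\qquad S^\perp(v)=\sum_i\frac{m(v_i)\,\psi(v_i,Y_i)}{2\sigma_*(v_i)^2(1+2L_i^2)},$$

and $\psi(u,y)=(y-u)^2-a_*^2-b_*^2u(2y-u)$. Pixel by pixel, $S^\parallel$ is the projection of $S$ onto the score of the signal. The remainder reacts to signal errors only to second order, because for fixed $v$

$$\mathbb E[\psi(v_i,Y_i)\,|\,U]=(1+b_*^2)(v_i-U_i)^2.\tag{5}$$

For the system (4) we also need the vector $G(v)=\sum_im(v_i)\psi(v_i,Y_i)$ and the matrix $J(v)=\sum_im(v_i)\,\big(1,\ v_i(2Y_i-v_i)\big)$. Put

$$\Psi=(S^\perp,G),\qquad \mathcal E(v)=\|v-U\|^2+\|\Psi(v)-\Psi(U)\|.$$

For any of these functions $T$, write $\bar T(v)=\mathbb E[T(v)\,|\,U]$ with $v$ held fixed. Then

$$\bar S(U)=0,\qquad\bar\Psi(U)=0,\qquad\nabla^2\bar\ell_{\theta^*}(U)=-nH,\qquad\bar J(U)=\sum_im(U_i)m(U_i)^{\mathrm T}.$$

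The following assumptions concern the realized pair $(U,Y)$. In them, $q$ ranges over all probability measures on $\mathcal K$.

**(A1)** (*Complete data*) We have $\sum_iZ_i^4\le81n$, and $\|T(U)-\bar T(U)\|\le Cn\delta$ for $T\in\{S,\Psi,\nabla^2\ell_{\theta^*},J\}$.

**(A2)** (*Localization*) We have $q(\mathcal E)\le C\big(\mathrm{KL}(q\|\mu_*)+k+t\big)$.

**(A3)** (*Missing information*) For $\xi\in\mathbb R^2$ with $\|\xi\|\le c$,

$$\langle\xi,q(S^\parallel)\rangle\le\mathrm{KL}(q\|\mu_*)+\frac{\rho_*}{4}\,n\,\xi^{\mathrm T}q(\mathcal I)\xi+C\big(n\|\xi\|^3+\sqrt n\|\xi\|+t\big).$$

**(A4)** (*Coarse approximation*) We have $\mu\{v:\|v-U\|^2\le4k\}\ge e^{-k-t}$. For all $\theta\in\Theta$ and $v\in\operatorname{supp}\mu$,

$$|\ell_\theta(v)-\bar\ell_\theta(v)|+\|\nabla\ell_\theta(v)-\nabla\bar\ell_\theta(v)\|\le Cn\sqrt\delta.$$

The rest of this section is deterministic and uses only (A1)–(A4).

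Each of $\ell_\theta,\nabla\ell_\theta,\nabla^2\ell_\theta,\Psi,J,n\mathcal I$ is a sum over $i$ of polynomials of degree at most two in $Y_i$, with coefficients that are smooth in $(\theta,v_i)$. By (A1) and the Cauchy–Schwarz inequality, each such $T$, and also $\bar T$, satisfies on $\Theta\times\mathcal K$

$$\|T\|\le Cn,\qquad\|T_\theta(v)-T_{\theta'}(v')\|\le C\big(n\|\theta-\theta'\|+\sqrt n\,\|v-v'\|\big).\tag{6}$$

In particular, $\|q(T)-\mu_\theta(T)\|\le Cn\varepsilon$ if $q$ is $\varepsilon$-accurate at $\theta$.

### 3.2 Local Contraction

The next proposition takes the place of first-order stability.

**Proposition 5 (Stability of the E-step).** *Let $\theta\in\Theta$, $e=\theta-\theta^*$ and $\kappa=\|e\|^2+\delta$. Then*

$$\mathrm{KL}(\mu_\theta\|\mu_*)+\mu_\theta(\mathcal E)\le C(n\|e\|^2+k+t)\le Cn\kappa,\tag{7}$$

$$\tfrac1n\|\mu_\theta(S)\|_{H^{-1}}\le\rho_*\|e\|_H+C\kappa.\tag{8}$$

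*Proof.* Put $\Delta(v)=(\ell_\theta-\ell_{\theta^*})(v)-(\ell_\theta-\ell_{\theta^*})(U)$. Taylor's formula in $\theta$ and (6) give

$$|\Delta(v)|\le C\|e\|\sqrt n\,\|v-U\|,\qquad|\Delta(v)-\langle e,S(v)-S(U)\rangle|\le C\|e\|^2\sqrt n\,\|v-U\|.\tag{9}$$

The density of $\mu_\theta$ with respect to $\mu_*$ is $\exp(\Delta)/\mu_*(\exp\Delta)$. So $K:=\mathrm{KL}(\mu_\theta\|\mu_*)$ is finite, and Jensen's inequality gives

$$K\le\mu_\theta(\Delta)-\mu_*(\Delta).\tag{10}$$

The first bound in (9) and (A2) yield $K\le C\|e\|\sqrt{n(K+k+t)}$. Solving for $K$ and applying (A2) again proves (7).

For (8), we may assume by (6) that $s:=\|e\|_H+\delta$ is small. By (7), used at $\theta$ and at $\theta^*$, and by (A1),

$$\|\mu_\theta(\Psi)\|+\|\mu_*(\Psi)\|\le Cn\kappa.\tag{11}$$

Taking $q=\mu_*$ and $\|\xi\|=\delta$ in (A3) shows that $\|\mu_*(S^\parallel)\|\le Cn\delta$.

Put $x=\mu_\theta(S^\parallel)/n$. We insert the second bound of (9) into (10) and use (7) and (11). Since $\|e\|\le\sqrt\kappa$, this gives

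$$K/n\le\langle e,x\rangle+C\|e\|\kappa+C\|e\|^2\sqrt\kappa\le s\|x\|_{H^{-1}}+Cs\kappa.$$

Moreover, $\|\mu_\theta(\mathcal I)-H\|\le C\sqrt\kappa$ by (6) and (7). If $x\ne0$, apply (A3) with $q=\mu_\theta$ and $\xi=2sH^{-1}x/\|x\|_{H^{-1}}$. As $\|\xi\|_H=2s$, we obtain

$$2s\|x\|_{H^{-1}}\le s\|x\|_{H^{-1}}+\rho_*s^2+C\big(s\kappa+s^2\sqrt\kappa+s^3+s\delta+\delta^2\big).$$

We have $s\le C\sqrt\kappa$ and $\delta\le\min\{s,\kappa\}$, so the last term is at most $Cs\kappa$. Therefore $\|x\|_{H^{-1}}\le\rho_*s+C\kappa$. Together with (11), this proves (8). ∎

**Lemma 6 (Stability of the M-step).** *Let $q$ be a probability measure on $\mathcal K$ and $D=n^{-1/2}q(\|\cdot-U\|)+\delta$. Then*

$$\|M(q)-\theta^*\|\le CD,\qquad\|M(q)-\theta^*\|_H\le\tfrac1n\|q(S)\|_{H^{-1}}+CD^2.$$

*Proof.* We may assume that $D$ is small. Put $\theta'=M(q)$, $e'=\theta'-\theta^*$ and $r_i=\sigma_*(U_i)/\sigma_{\theta'}(U_i)$. The contrast condition gives

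$$\bar\ell_{\theta'}(U)-\bar\ell_{\theta^*}(U)=-\frac12\sum_i(r_i-1-\log r_i)\le-c\sum_i\langle e',m(U_i)\rangle^2\le-cn\|e'\|^2.$$

With (6) and (A4) it follows that

$$0\le q(\ell_{\theta'}-\ell_{\theta^*})\le-cn\|e'\|^2+Cn(D+\sqrt\delta).$$

Thus $\|e'\|\le CD^{1/4}$ is small.

On the segment from $\theta^*$ to $\theta'$, the Hessian of $\theta\mapsto q(\ell_\theta)$ differs from $-nH$ by at most $Cn(\|e'\|+D)$, by (6) and (A1). Optimality over the convex set $\Theta$ gives $\langle q(\nabla\ell_{\theta'}),e'\rangle\ge0$. Expanding this gradient at $\theta^*$, we find

$$\|e'\|_H\le\tfrac1n\|q(S)\|_{H^{-1}}+C\|e'\|\,(\|e'\|+D).$$

The last term can be absorbed on the left, and $\|q(S)\|\le CnD$ by (6) and (A1). This proves the first claim. Inserting it into the last display proves the second. ∎

*Proof of Theorem 1.* By (7), an $\varepsilon$-accurate $q$ has $D\le C(\sqrt\kappa+\varepsilon)$. Also $\|q(S)-\mu_\theta(S)\|\le Cn\varepsilon$. Now combine Lemma 6 with (8). ∎

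**Remark 7.** The number $\varrho(u)/2$ is the fraction of the information about the noise variance that is lost when the signal level $u$ is unknown. The classical theory [3] therefore suggests the rate $\rho_*/2$, which is always below one. Uniformly over priors, the rate is twice as large. The reason is that the posterior can jump to a competing signal as soon as that signal fits the data equally well. This happens in Section 5.1.

### 3.3 Global Convergence

Case (iii) of Theorem 2 rests on an inequality for a single pixel. Put $f(s)=s^2-1-2\log s$.

**Lemma 8.** *Let $\alpha,\beta,\gamma>0$ and $z\ge0$. Assume that $\alpha,\gamma\le\beta$ or $\alpha,\gamma\ge\beta$, and that*

$$|\beta-\alpha|\le z/2,\qquad|\beta-\gamma|\le\min\{1,\gamma\}\,z/2.$$

*Then*

$$(\alpha^2-1)(\beta^2-1)+(1+\alpha^2)z^2\ge2f(\gamma)-2f(\beta).\tag{12}$$

*Proof.* The function $f\ge0$ decreases on $(0,1]$. On $[1,\infty)$ it increases and satisfies $f''\le4$. For $\tau\ge0$,

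$$f\big(1/(1+\tau)\big)\le2\log^2(1+\tau)\le2\tau^2/(1+\tau).$$

Since $(\alpha^2-1)(\beta^2-1)=(\alpha\beta-1)^2-(\alpha-\beta)^2$, the left side of (12) is always at least $(\frac34+\alpha^2)z^2$.

*Case $\alpha,\gamma\le\beta\le1$.* Put $y=1-\beta^2$ and $\tau=\beta/\gamma-1\le z/2$. Then

$$f(\gamma)-f(\beta)=2y\log(1+\tau)+\beta^2f\big(1/(1+\tau)\big)\le yz+\beta^2z^2/2.$$

So the difference of the two sides of (12) is at least $y(1-z)^2+\alpha^2(z^2-y)$. This expression is affine in $\alpha^2\in[0,1-y]$. Its values at the endpoints are $y(1-z)^2$ and $(y-z)^2$, which are nonnegative.

*Case $\alpha,\gamma\ge\beta\ge1$.* Taylor's formula gives $f(\gamma)-f(\beta)\le(\beta^2-1)z+z^2/2$. The left side is at least $(\beta^2-1)^2+2z^2$. So the difference is at least $(\beta^2-1-z)^2$.

*Case $\alpha,\gamma\le\beta$ and $\beta>1$.* If $\gamma\ge1$, the right side is nonpositive. Otherwise $1/\gamma\le1+z/2$, and the right side is at most $z^2/(1+z/2)$. For $z\ge2/3$ this is at most $\frac34z^2$. For $z<2/3$ we have $\alpha\ge2/3$, so the left side is at least $z^2$.

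*Case $\alpha,\gamma\ge\beta$ and $\beta<1$.* The right side is nonpositive if $\gamma\le1$, and at most $4(\gamma-1)^2\le z^2$ otherwise. The left side is at least $z^2$. This is immediate for $\alpha\le1$ and follows from the general lower bound for $\alpha>1$. ∎

**Proposition 9.** *For all $\theta=(a^2,b^2)\in\Theta$,*

$$\mu_\theta(\|\cdot-U\|^2)\le Cn(b^2+\sqrt\delta).\tag{13}$$

*If $\Theta$ satisfies the condition in (iii), then also*

$$\langle\mu_\theta(\nabla\ell_\theta),\theta^*-\theta\rangle\ge cn\|\theta-\theta^*\|^4-Cn\sqrt\delta.\tag{14}$$

*Proof.* Let $\mathcal L(\theta)=\log\mu(e^{\ell_\theta})$ be the marginal log-likelihood. We have $\mu_\theta(\ell_\theta)-\mathcal L(\theta)=\mathrm{KL}(\mu_\theta\|\mu)\ge0$. By (6) and (A4), $\mathcal L(\theta)\ge\ell_\theta(U)-C\sqrt{nk}-k-t$. Using (A4) once more gives

$$\mu_\theta(\bar\ell_\theta)-\bar\ell_\theta(U)\ge-Cn\sqrt\delta.\tag{15}$$

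Since $|\sigma_\theta(v_i)-\sigma_\theta(U_i)|\le b^2R^2$, we also have $\bar\ell_\theta(v)-\bar\ell_\theta(U)\le-c\|v-U\|^2+Cnb^2$. Together with (15), this proves (13).

For (14), consider

$$\Gamma(v)=\langle\nabla\bar\ell_\theta(v),\theta^*-\theta\rangle-2\big(\bar\ell_\theta(v)-\bar\ell_\theta(U)\big).$$

For a fixed pixel $i$, define nonnegative numbers by

$$\alpha^2=\frac{\sigma_*(v_i)}{\sigma_\theta(v_i)},\qquad\beta^2=\frac{\sigma_*(U_i)}{\sigma_\theta(v_i)},\qquad\gamma^2=\frac{\sigma_*(U_i)}{\sigma_\theta(U_i)},\qquad w^2=\frac{(v_i-U_i)^2}{\sigma_\theta(v_i)}.$$

This pixel contributes $\frac12(\alpha^2-1)(w^2+\beta^2-1)$ to the inner product, and $-\frac12(w^2+f(\beta)-f(\gamma))$ to $\bar\ell_\theta(v)-\bar\ell_\theta(U)$. Its contribution to $2\Gamma(v)$ is therefore

$$(\alpha^2-1)(\beta^2-1)+(1+\alpha^2)w^2+2f(\beta)-2f(\gamma).\tag{16}$$

Let $\omega=\max_\Theta bR/\sqrt{a^2+b^2R^2}$, so that $\omega<1$. The function $\sqrt{\sigma_\theta}$ is $\omega b$-Lipschitz on $[-R,R]$. Hence

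$$|\beta-\alpha|\le b_*\omega w,\qquad|\beta-\gamma|\le b\gamma\,\omega w.$$

Each of the differences $\beta-\alpha$ and $\beta-\gamma$ vanishes or has the sign of $|U_i|-|v_i|$. By (iii) we have $b,b_*\le\frac12$ and

$$b^2\gamma^2=\frac{b^2a_*^2+b_*^2b^2U_i^2}{a^2+b^2U_i^2}\le\frac14.$$

So Lemma 8 applies with $z=\omega w$, and (16) is at least $(1-\omega^2)w^2$. Summing over the pixels gives $\Gamma(v)\ge c\|v-U\|^2$.

On the other hand,

$$\Gamma(U)=\frac12\sum_i\Big(\frac{\sigma_*(U_i)}{\sigma_\theta(U_i)}-1\Big)^2\ge cn\|\theta-\theta^*\|^2,$$

and $\Gamma(v)\ge\Gamma(U)-C\sqrt n\|v-U\|$ by (6). We use this bound if $\|v-U\|$ is below a small multiple of $\sqrt n\|\theta-\theta^*\|^2$, and the previous bound otherwise. In both cases $\Gamma(v)\ge cn\|\theta-\theta^*\|^4$. Integrating against $\mu_\theta$ and applying (15) proves (14). ∎

*Proof of Theorem 2.* By Theorem 1 there is a constant $r>0$ such that, on the ball $\mathcal B=\{\theta\in\Theta:\|\theta-\theta^*\|_H\le r\}$,

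$$\|M(q)-\theta^*\|_H\le\rho\|\theta-\theta^*\|_H+C(\delta+\varepsilon).$$

For small $\delta+\varepsilon$ this ball is invariant. It therefore suffices to show that the iterates enter $\mathcal B$ within $C$ steps.

This is clear under (i). Under (ii), Lemma 6 and (13) give $\|\theta^{(1)}-\theta^*\|\le C(b_0+\delta^{1/4}+\varepsilon)$, so $\theta^{(1)}\in\mathcal B$.

Under (iii), let $\theta\notin\mathcal B$ be an iterate with successor $\theta'$. Jensen's inequality and $\varepsilon$-accuracy give

$$\mathcal L(\theta')-\mathcal L(\theta)\ge\mu_\theta(\ell_{\theta'}-\ell_\theta)\ge\max_{\vartheta\in\Theta}\mu_\theta(\ell_\vartheta-\ell_\theta)-Cn\varepsilon.$$

Choose $\vartheta=\theta+s(\theta^*-\theta)$ with $s\in(0,1]$. By (14) and (6), the right side is at least

$$n\big(s(cr^4-C\sqrt\delta)-Cs^2-C\varepsilon\big).$$

For a suitable constant $s$ and small $\delta+\varepsilon$, this is at least $cn$. Since $|\mathcal L|\le Cn$ on $\Theta$, at most $C$ such steps occur. ∎

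**Remark 10 (Finitely many samples).** Accuracy of $q$ is used only through the integrals of $\sqrt n\|\cdot-U\|$, $G$, $\ell_\vartheta$ and $\nabla\ell_\vartheta$ for $\vartheta\in\Theta$. These functions are bounded by $Cn$. Suppose that each $q^{(j)}$ is replaced by the empirical measure of $N$ fresh samples from it. Hoeffding's inequality on an $N^{-1/2}$-net of $\Theta$ then shows that the bounds on the iterates persist for $j\le j_{\max}$, with $\varepsilon+\sqrt{(t+\log(Nj_{\max}))/N}$ in place of $\varepsilon$.

### 3.4 Gradient Descent Based Variant

Algorithm 1 of [1] replaces the maximization by a gradient step. With the Euclidean projection $\Pi_\Theta$, consider

$$\theta^{(j+1)}=\Pi_\Theta\Big(\theta^{(j)}+\frac\tau n\,q^{(j)}(\nabla\ell_{\theta^{(j)}})\Big).$$

**Proposition 11.** *Let $\rho_*<1$ and $0<\tau\le c$. Under (i) or (iii), these iterates satisfy $\|\theta^{(j)}-\theta^*\|\le C\big((1-c\tau)^j+\delta+\varepsilon\big)$.*

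*Proof.* Put $e=\theta-\theta^*$ and $g=q(\nabla\ell_\theta)/n$. The Hessian estimate in the proof of Lemma 6, with $D\le C(\sqrt\kappa+\varepsilon)$, gives

$$\|g-q(S)/n+He\|\le C(\|e\|^2+\delta+\varepsilon).$$

By (8), it follows that $\|g\|\le C(\|e\|+\delta+\varepsilon)$. For small $\|e\|$ it also follows that

$$\langle g,e\rangle\le-c\|e\|^2+C\|e\|(\delta+\varepsilon).$$

Under (iii), inequality (14) extends this bound to all of $\Theta$. Since $\Pi_\Theta$ is nonexpansive, the next error $e'$ satisfies $\|e'\|^2\le(1-c\tau)\|e\|^2+C\tau(\delta+\varepsilon)^2$. Induction gives the claim. ∎

### 3.5 The M-Step Revisited

*Proof of Theorem 4.* The system (4) for the unknown $\vartheta$ reads $q(J)(\vartheta-\theta^*)=q(G)$. Let $D$ be as in Lemma 6. By (6) and (A1),

$$\|q(J)-\bar J(U)\|+\|q(G)\|\le CnD.$$

The smallest eigenvalue of $\bar J(U)$ is at least $cn$. For small $D$ we therefore get

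$$\|\widetilde M(q)-\theta^*\|\le C\|q(G)\|/n\le CD.\tag{17}$$

If $q$ is $\varepsilon$-accurate at $\theta$, then $D\le C(\sqrt\kappa+\varepsilon)$, and $\|q(G)\|\le Cn(\kappa+\varepsilon)$ by (11). This proves the first claim for small $\kappa$. Otherwise the claim is trivial.

Let $C_1$ be the constant in the first claim and put $y_j=2C_1\|\theta^{(j)}-\theta^*\|$. Then

$$y_{j+1}\le\max\{y_j^2,\ 4C_1^2(\delta+\varepsilon)\}.$$

We have $y_1\le1/4$, directly under (i), and by (13) and (17) under (ii). Induction gives $y_j\le\max\{2^{-2^j},4C_1^2(\delta+\varepsilon)\}$ for $j\ge1$. ∎

## 4 Verification of the Assumptions

We show that each assumption holds with probability at least $1-Ce^{-t}$. This completes the proofs of Theorems 1, 2 and 4.

Let $\mathcal C$ be the set of centers of the covering balls. After projecting them, we may assume that $\mathcal C\subset\mathcal K$.

We use the standard bounds for $W=\sum_i\big(p_iZ_i+r_i(Z_i^2-1)\big)$ with $r=\max_i|r_i|$. If $r<1/2$, Gaussian integration gives

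$$\log\mathbb Ee^W=\sum_i\Big(\frac{p_i^2}{2(1-2r_i)}-r_i-\frac12\log(1-2r_i)\Big)\le\frac{\operatorname{Var}W}{2(1-2r)}.\tag{18}$$

By Chernoff's method [12, Section 2.4], this implies for any $r$ and $x\ge0$ that

$$\mathbb P\big(|W|>\sqrt{2x\operatorname{Var}W}+2rx\big)\le2e^{-x}.\tag{19}$$

Conditionally on $U$, every component of $T(v)-\bar T(v)$, for $T$ as in (6), has this form with $|p_i|,|r_i|\le C$.

**Assumption (A1).** The map $Z\mapsto\|Z\|_4$ is 1-Lipschitz and has mean at most $(3n)^{1/4}$. By Gaussian concentration,

$$\|Z\|_4\le(3n)^{1/4}+\sqrt{2t}\le3n^{1/4}$$

with probability at least $1-e^{-t}$. The other bounds follow from (19) with $x=t$.

**Assumption (A2).** Condition on $U$ and fix $v\in\mathcal C$. Consider $\langle Y-U,v-U\rangle$ and the components of $\Psi(v)-\Psi(U)$. Their centered parts have the form $W$ with $|p_i|,|r_i|\le C|v_i-U_i|$. Their means are $0$ and, by (5), $O(\|v-U\|^2)$, respectively.

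By (19) and a union bound, with probability at least $1-Ce^{-x}$ all $v\in\mathcal C$ satisfy

$$|\langle Y-U,v-U\rangle|\le C\|v-U\|\sqrt{k+x},\qquad\|\Psi(v)-\Psi(U)\|\le C\big(\|v-U\|^2+k+x\big).$$

Let $\widetilde U$ be the point of $\mathcal C$ closest to $Y$, with ties broken by a fixed rule. Let $v^0\in\mathcal C$ satisfy $\|v^0-U\|^2\le k$. Then

$$\|\widetilde U-U\|^2\le k+2\langle Y-U,\widetilde U-U\rangle-2\langle Y-U,v^0-U\rangle.$$

On the above event this forces $\|\widetilde U-U\|^2\le C(k+x)$. Consequently

$$\mathbb P\big(\mathcal E(\widetilde U)>C(k+x)\big)\le Ce^{-x}\qquad\text{for all }x\ge0.$$

Now draw $V$ from $\mu_*$, independently of $U$ given $Y$. Then $(V,Y)$ has the same law as $(U,Y)$. Both $\widetilde U$ and the map $\Psi$ are determined by $Y$. Hence

$$\mathcal E':=\|\widetilde U-V\|^2+\|\Psi(\widetilde U)-\Psi(V)\|$$

has the same law as $\mathcal E(\widetilde U)$. Since $\mathcal E(V)\le2\mathcal E(\widetilde U)+2\mathcal E'$, integrating the tail bound gives

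$$\mathbb E\,\mu_*(e^{c\mathcal E})=\mathbb E\,e^{c\mathcal E(V)}\le Ce^k.$$

By Markov's inequality, $\mu_*(e^{c\mathcal E})\le e^{k+t}$ with probability at least $1-Ce^{-t}$. On this event, (2) gives (A2) for all $q$.

**Assumption (A3).** Conditionally on $U$, the variable $\langle\xi,S^\parallel(U)\rangle$ has the form $W$ with $r\le C\|\xi\|$. Since $\operatorname{Var}(Z_i+L(Z_i^2-1))=1+2L^2$, its variance is

$$\sum_i\frac{\langle\xi,m(U_i)\rangle^2}{2\sigma_*(U_i)^2}\,\frac{\varrho(U_i)}2\le\frac{\rho_*}2\,n\,\xi^{\mathrm T}\mathcal I(U)\xi.$$

By (18), there are constants $c_2,C_2$ such that the function

$$h_\xi(v)=\langle\xi,S^\parallel(v)\rangle-\frac{\rho_*}4\,n\,\xi^{\mathrm T}\mathcal I(v)\xi-C_2n\|\xi\|^3$$

satisfies $\mathbb Ee^{h_\xi(U)}\le1$ for $\|\xi\|\le c_2$. Put $\Phi(\xi)=\log\mu_*(e^{h_\xi})$. As $\mu_*$ is the conditional law of $U$ given $Y$, we get $\mathbb Ee^{\Phi(\xi)}\le1$. By Markov's inequality, with probability at least $1-e^{-t}$,

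$$n\int_{\|\xi\|\le c_2}e^{\Phi(\xi)-\sqrt n\|\xi\|}\,\mathrm d\xi\le2\pi e^t.$$

Let $\|\xi_0\|\le c_2/2$. The disc of radius $n^{-1/2}\le\delta$ around $\xi_0$ lies in the domain of integration. By Jensen's inequality, the average of $\Phi$ over this disc is at most $\sqrt n\|\xi_0\|+t+2$.

On the other hand, (2) gives $\Phi(\xi)\ge q(h_\xi)-\mathrm{KL}(q\|\mu_*)$ for all $q$. We average this over the disc. The linear term takes its value at $\xi_0$, the quadratic term changes by at most $C$, and the cubic term is at most $C(n\|\xi_0\|^3+1)$. This is (A3) at $\xi_0$.

**Assumption (A4).** Partition $\operatorname{supp}\mu$ into at most $e^k$ Borel sets of diameter at most $2\sqrt k$. The sets of mass less than $e^{-k-t}$ have total mass at most $e^{-t}$. This proves the first part.

For the second part, take an $n^{-1/2}$-net of $\Theta$ with at most $Cn$ points. Apply (19) with $x=k+t+\log n\le2n\delta$ to every pair of a net point and a center in $\mathcal C$. With probability at least $1-Ce^{-t}$, all these deviations are at most $Cn\sqrt\delta$. By (6), passing to arbitrary $\theta\in\Theta$ and $v\in\operatorname{supp}\mu$ adds at most $C\sqrt{nk}\le Cn\sqrt\delta$. ∎

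## 5 Examples

We now prove Theorem 3. In both constructions, half of the pixels are dark and half are bright.

### 5.1 Priors with Two Atoms

Fix $x$ and $h\ne0$ with $x,x+h\in(0,R]$. Let $u^h$ have $n/2$ entries $0$ followed by $n/2$ entries $x+h$, and put

$$\mu=(1-\tfrac1n)\,\delta_{u^0}+\tfrac1n\,\delta_{u^h}.$$

The contrast of $u^h$ is $(x+h)^4/4$. So $\mu\in\mathcal P(n,1)$ if $x$ is close to $R$ and $h$ is small. Define

$$g_\theta(h)=\frac{h^2+\sigma_*(x)}{\sigma_\theta(x+h)}+\log\sigma_\theta(x+h),\qquad\theta^h=\Big(a_*^2,\ \frac{b_*^2x^2+h^2}{(x+h)^2}\Big).$$

**Lemma 12.** *Let $\theta,\theta^h\in\Theta$ and $g_\theta(h)<g_\theta(0)$. Then $M(\mu_\vartheta)\to\theta^h$ in probability, uniformly for $\vartheta$ in a neighborhood of $\theta$ in $\Theta$.*

*Proof.* We have $U=u^0$ with probability tending to one. The log-likelihood depends on $Y$ only through the first two empirical moments of each half. By the law of large numbers, uniformly in $\vartheta=(a^2,b^2)\in\Theta$,

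$$-\tfrac4n\,\ell_\vartheta(u^h)\to a_*^2/a^2+\log a^2+g_\vartheta(h)+2\log(2\pi),$$

and likewise for $u^0$. Hence $\mu_\vartheta(\{u^0\})\to0$ uniformly for $\vartheta$ near $\theta$. The objective of the M-step, multiplied by $-4/n$, therefore converges uniformly to the displayed limit. This limit is minimal exactly when $a^2=a_*^2$ and $\sigma_\vartheta(x+h)=\sigma_*(x)+h^2$, that is, at $\theta^h$. Compactness of $\Theta$ gives the claim. ∎

*Proof of Theorem 3(a) and (b).* Take $x<R$ close to $R$ and write $\sigma=\sigma_*(x)$. For $\theta=\theta^*+(0,\tau)$, Taylor's formula gives

$$g_\theta(h)=1+\log\sigma+\frac{h^2}{\sigma}+\frac{(\tau x^2+2b_*^2xh)^2}{2\sigma^2}+O\big((|h|+|\tau|)^3\big).$$

If $\lambda>0$ and $\tau=-2b_*^2h/(\lambda x)+O(h^2)$, it follows that

$$g_\theta(h)-g_\theta(0)=\frac{(1+2L(x)^2)\,h^2}{\sigma}\Big(1-\frac{\varrho(x)}\lambda\Big)+O(|h|^3).\tag{20}$$

Moreover, $\theta^h-\theta^*=(0,-2b_*^2h/x+O(h^2))$. Since $\theta^*$ is an interior point, $b_*>0$ and $\theta^h\in\Theta\setminus\{\theta^*\}$ for small $h\ne0$.

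For (a), choose $x$ and $\lambda>0$ with $\rho<\lambda<\varrho(x)$, and put $\tau=-2b_*^2h/(\lambda x)$. For small $h$, the difference (20) is negative. By Lemma 12,

$$M(\mu_\theta)-\theta^*\to\theta^h-\theta^*=(\lambda+O(h))(\theta-\theta^*).$$

For (b), choose $x$ with $\varrho(x)>1$ and $\sigma_{\theta^{(0)}}(x)\ne\sigma_*(x)$. The second condition excludes at most one positive $x$. Then

$$g'_{\theta^{(0)}}(0)=\frac{2b_0^2x}{\sigma_{\theta^{(0)}}(x)}\Big(1-\frac{\sigma_*(x)}{\sigma_{\theta^{(0)}}(x)}\Big)\ne0.$$

So $g_{\theta^{(0)}}(h)<g_{\theta^{(0)}}(0)$ for all small $h$ of one sign. Formula (20) with $\lambda=1$ shows that $g_{\theta^h}(h)<g_{\theta^h}(0)$ for all small $h\ne0$. Fix an $h$ with both properties. By Lemma 12, the EM map converges to $\theta^h$ at $\theta^{(0)}$, and uniformly on a neighborhood of $\theta^h$. The claim follows with $\theta^\dagger=\theta^h$. ∎

**Remark 13.** The constant $\frac12$ in (iii) cannot be replaced by any number larger than $\sqrt e-1\approx0.65$. Take $b_*=0$, $x=R$ and $x+h=R/(1+b)$, with $\nu$ small enough. Then $\theta^h=(a_*^2,b^2)$, and

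$$g_{\theta^h}(h)-g_{\theta^h}(0)\to1-2\log(1+b)\qquad\text{as }a_*/R\to0.$$

For $b>\sqrt e-1$ and small $a_*/R$, Lemma 12 shows that EM started at $\theta^h$ stays near $\theta^h$, although $\rho_*=0$.

### 5.2 Priors that Imitate Noise

*Proof of Theorem 3(c).* By Le Cam's two-point argument, it suffices to find $\mu$ and $\theta'$ with $\|\theta'-\theta^*\|\ge c(n^{-1/2}+k/n)$ such that the two laws of $Y$ have total variation distance at most $3/4$.

If $k\le\sqrt n$, take any $\mu\in\mathcal P(n,k)$ and $\theta'=\theta^*+(\tau n^{-1/2},0)$. The two laws of $(U,Y)$ have KL divergence at most $C\tau^2$. For a small constant $\tau>0$, Pinsker's inequality gives the claim.

If $k>\sqrt n$, put $h=\sqrt{k/n}\le n^{-\zeta/2}$, fix an integer $p>2/\zeta$, and set

$$\theta'=(a'^2,b'^2)=\theta^*+\tau h^2(1,-R^{-2}).$$

Then $\sigma_{\theta'}(R)=\sigma_*(R)$. Let $\xi'$ be uniform on $[-1,1]$ and let $Z_1,Z_2,Z_3$ be standard Gaussians, with all variables independent. We look for a random variable $\xi\in[-1,1]$ such that

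$$W=\xi(1+b_*Z_1)\qquad\text{and}\qquad W'=\xi'(1+b'Z_1)+\sqrt\tau\,Z_2$$

have the same moments up to order $p$. This requires

$$\mathbb E\xi^j=\mathbb E(W')^j\big/\mathbb E(1+b_*Z_1)^j,\qquad0\le j\le p,$$

where the denominators are at least one. As $\tau\to0$, these numbers tend to the moments of $\xi'$, uniformly in $h\le1$. The unique polynomial of degree at most $p$ with these moments on $[-1,1]$ therefore tends to the constant $1/2$. For a small constant $\tau>0$ it is a probability density, and we let $\xi$ have this density.

Let $\mu^1$ be the law of a vector with $n/2$ independent entries distributed as $h\xi$, followed by $n/2$ entries $R$. Define $\mu^2$ in the same way from $\xi'$, and put $\mu=\frac12(\mu^1+\mu^2)$. Its support lies in one ball of radius $\sqrt k$, and its contrast is at least $(R^2-h^2)^2/4$. So $\mu\in\mathcal P(n,k)$ for large $n$.

Compare the laws of $Y$ under $(\mu^1,\theta^*)$ and $(\mu^2,\theta')$. The bright pixels have the same law. The dark pixels are independent copies of $hW+a_*Z_3$ and of $hW'+a_*Z_3$, respectively. Expand the shifted density of $a_*Z_3$ in $L^1$ up to order $p$. The matching moments cancel, so one dark pixel contributes at most $Ch^{p+1}$ in total variation. The two laws of $Y$ are thus at distance at most $Cnh^{p+1}\to0$.

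These two laws appear with weight $1/2$ in the laws of $Y$ under $(\mu,\theta^*)$ and $(\mu,\theta')$, respectively. Hence the latter are at distance at most $1/2+o(1)$. ∎

## 6 Conclusions

For signals of small metric entropy, EM learns both parameters of the mixed noise model from one observation, at the minimax rate and in $O(\log n)$ steps. This needs no convexity of the posterior and no smoothness of the forward operator. Uniformly over priors, the contraction factor is (1), which places the threshold for unrestricted amplitudes at $b_*=1/\sqrt2$. The linear M-step (4) removes the threshold and needs $O(\log\log n)$ steps.

Our constants are not tracked, so the results do not give numerical guarantees at a fixed image size. The best constant in the global condition (iii) lies between $1/2$ and $\sqrt e-1$, and we do not know its value.
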